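# A Linear-Prediction Proof of the Data Rate Bounds for Networked Control Systems with Constant Time Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stabilizable and detectable linear time-invariant (LTI) plant with scalar control input, scalar measurement, Gaussian disturbance and nondegenerate Gaussian initial state. It is controlled across an error-free digital channel with constant delay. For each quadratic cost level above the optimum without rate limits, Barforooshan, Derpich, Stavrou and Østergaard determined the minimal average data rate to within about 1.254 bits per sample. Their bounds are expressed through the least signal-to-noise ratio (SNR) of an auxiliary LTI loop. We give a short, self-contained proof of this result. The rate of any coding scheme bounds the ratio of two linear prediction errors, and the two predictors define an internally stable LTI loop whose SNR is governed by that ratio. The proof uses neither directed information nor limits of time-varying controllers. For the lower bound, bounded second moments replace the stationarity assumption.

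**Index Terms.** Networked control systems, average data rate, time delay, linear prediction, dithered quantization.

## I. Introduction

How many bits per sample does a feedback loop need? For mean-square stabilization, the unstable eigenvalues of the plant give the answer [4]. By [5], the rate in excess of that amount limits disturbance attenuation.

For quadratic performance, [2] builds on [3] to bound the minimal rate from both sides by means of an SNR minimization over LTI loops. In [1], this characterization is extended to a channel with a constant delay of $h$ samples. The main result of [1], formed by its Corollary 2 and Theorem 4, is that for $D>D_{\inf}(h)$,

$$
\tfrac12\log(1+\varphi'(D))\le \mathcal R(D)<\tfrac12\log(1+\varphi'(D))+\tfrac12\log\tfrac{2\pi \mathrm e}{12}+\log 2. \tag{1}
$$

Here $\mathcal R(D)$ and $\varphi'(D)$ are the infimal rate and the infimal SNR compatible with cost $D$.

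Other works bound the rate through semidefinite programs [8], [9] or entropy powers [10]. Recent extensions treat side information [11] and nonlinear plants [12]. These bounds are not stated in terms of the scalar-channel quantity $\varphi'(D)$. The only proof of (1) that we know is the one in [1], which rests on [2] and [3].

That proof reaches the lower bound through the following steps. The rate is bounded by a directed information, a step that is delicate under shared randomness (see [7]). The signals are replaced by Gaussian counterparts, and the directed information rate is written as a spectral integral. The resulting time-varying linear controller is replaced by an LTI limit, whose existence and internal stability are argued from asymptotic equivalence with Toeplitz matrices. Finally, the channel output is whitened by a perturbed spectral factor.

In this paper we prove (1) by a more direct route. In coordinates that make the plant stable, we split the input into a linear function of the disturbance and a residual $\mathbf n$. Counting bits gives

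$$
\frac{\text{prediction error of the control input}}{\text{prediction error of }\mathbf n}\le \exp(\mathcal R).
$$

We then write down an LTI loop from finite-order predictors of these two signals. It is internally stable by construction, and its value of $\sqrt{1+\mathrm{SNR}}$ exceeds the ratio above by an arbitrarily small amount. This one construction replaces the limiting controller, its stability analysis and the whitening step. No stationarity, decoder invertibility or lower bound on covariance eigenvalues is assumed of the scheme. Plant poles and zeros on the unit circle need no separate treatment.

Several ingredients are borrowed. The coordinates are those of the Youla parametrization [16], which [13] applies to SNR-constrained control. Measuring information from the exogenous signals to the control input follows [2], [6], and splitting off the unstable modes follows [5]. Letting the decoder undo a whitening filter is an idea of [2], [3]. The upper bound uses the entropy-coded dithered quantizer (ECDQ) [14], as in [1]–[3]. We pair it with one fixed Shannon code, which also gives the strict inequality in (1). Time-invariant codes for control were studied earlier in [15].

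Section II fixes notation and lists the classical facts we use. Section III states the problem. Sections IV and V establish the lower and the upper bound, and Section VI concludes. The Appendix contains the proofs of three lemmas.

## II. Notation

Signals vanish at negative times, and $f^k=(f(0),\dots,f(k))$. Logarithms are natural and word lengths are measured in nats. The covariance matrix of $U$ is $\Sigma_U$, and $\Sigma_{U|W}$ is that of the error in the linear regression of $U$ on $W$.

The unit delay is $\lambda$. A *filter* is a real rational function or matrix in $\lambda$ with no pole at $0$. It is *stable* if it has no pole in $|\lambda|\le1$. The norm $\|\cdot\|_2$ of $H_2$ is the $\ell_2$ norm of the coefficient sequence. A real polynomial $p$ is *normalized* if $p(0)=1$.

Bold letters denote two-sided, zero-mean, wide-sense stationary processes, with $\|\mathbf f\|^2=\mathbf E|\mathbf f(0)|^2$. The one-step prediction error of a scalar process is

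$$
\rho(\mathbf f)=\inf\{\|p\,\mathbf f\|: p\text{ normalized}\}.
$$

Besides elementary properties of entropy, mutual information and prefix codes [17], we use three classical facts.

**(F1)** *Gaussian maximum entropy* [17, Ch. 8]. If $\xi$ is Gaussian with $\Sigma_\xi\succ0$ and $\hat\xi$ is a square-integrable function of $\zeta$, then

$$
I(\xi;\zeta)\ge\tfrac12\log\det\Sigma_\xi-\tfrac12\log\det\mathbf E[(\xi-\hat\xi)(\xi-\hat\xi)^T].
$$

**(F2)** *Kolmogorov's formula* [18, §5.8]. We have $\log\rho(\mathbf f)=\frac1{4\pi}\int_{-\pi}^{\pi}\log S_{\mathbf f}\,d\omega$, where $S_{\mathbf f}$ is the density of the absolutely continuous part of the spectrum.

**(F3)** *Yule–Walker fit* [18, §8.1]. Suppose $\rho(\mathbf f)>0$, and let $p_m$ minimize $\|p\,\mathbf f\|$ over normalized polynomials of degree at most $m$. Then $p_m$ has no zero in $|\lambda|\le1$. White noise of variance $\|p_m\mathbf f\|^2$, passed through $1/p_m$, has the same covariances as $\mathbf f$ at lags $0,\dots,m$. We call $p_m$ the *order-$m$ predictor* of $\mathbf f$.

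## III. Problem Formulation

The plant has a scalar input $u$ and a scalar measurement $y$, and obeys

$$
\begin{aligned}
x(k+1)&=Ax(k)+B_1w(k)+B_2u(k),\\
z(k)&=C_1x(k)+D_{11}w(k)+D_{12}u(k),\\
y(k)&=C_2x(k)+D_{21}w(k).
\end{aligned}\tag{2}
$$

The following is the state-space form of the standing assumptions of [1]. It holds throughout.

**Assumption 1.** The pair $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable. The $w(k)$ are i.i.d. $\mathcal N(0,I)$, and $x(0)$ is Gaussian with $\Sigma_{x(0)}\succ0$. All side information is collected in a random element $\theta$, and $x(0)$, $w$, $\theta$ are mutually independent.

Fix an integer delay $h\ge0$. A *controller* makes $u(k)$ a measurable function of $(y^{k-h},\theta)$ and keeps the second moments of $u$ and $y$ bounded. Its cost is

$$
\sigma_z^2=\limsup_{N\to\infty}\frac1N\sum_{k<N}\operatorname{tr}\Sigma_{z(k)}.
$$

The infimum of the cost over all controllers is $D_{\inf}(h)$.

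A *scheme* is a controller that operates through binary words. The word $y_q(k)$ is a function of $(y^k,\theta)$, and it belongs to a prefix-free set that may depend on $(y_q^{k-1},\theta)$. The input $u(k)$ is a function of $(y_q^{k-h},\theta)$. If $R(k)$ is the expected length of $y_q(k)$, the rate is

$$
\mathcal R=\limsup_{N\to\infty}\frac1N\sum_{k<N}R(k).
$$

The infimum of $\mathcal R$ subject to $\sigma_z^2\le D$ is $\mathcal R(D)$.

The auxiliary LTI loop closes (2) by

$$
u=\lambda^hJr,\qquad r=t+\eta,\qquad t=\lambda B_rr+B_yy. \tag{3}
$$

Here $B=[B_r\ \ B_y]$ and $J$ are filters, and $\eta$ is zero-mean white Gaussian noise of variance $\sigma_\eta^2>0$, independent of $(x(0),w)$. The loop is always well posed. We call $(B,J,\sigma_\eta^2)$ a *design* if the loop is internally stable. This means that, with the filters minimally realized and $w$ and $\eta$ set to zero, the state tends to zero from every initial value. Since $t(k)$ is independent of $\eta(k)$, the steady-state variances of a design satisfy $\sigma_r^2/\sigma_\eta^2=1+\sigma_t^2/\sigma_\eta^2$.

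With infima taken over designs, set

$$
\varphi'(D)=\inf_{\sigma_z^2\le D}\frac{\sigma_t^2}{\sigma_\eta^2},\qquad
\vartheta_u'(D)=\inf_{\sigma_z^2\le D,\ J=1}\frac1{4\pi}\int_{-\pi}^{\pi}\log\frac{S_u}{\sigma_\eta^2}\,d\omega .
$$

**Remark 1.** In [1], the decoder must be invertible, meaning that $u^k$ and its side information determine the words received. The loop must also be strongly asymptotically wide-sense stationary (SAWSS), meaning that its means and covariances converge and its covariance matrices are asymptotically equivalent to the stationary ones. Our lower bound needs neither condition, and the scheme behind our upper bound meets both. Our $D_{\inf}(h)$ is an infimum over a larger class, so it does not exceed that of [1]. Theorems 1 and 2 below therefore give (1) under the definitions of [1] as well.

## IV. Lower Bound Problem

The means of all signals are deterministic, and subtracting them changes neither (2), the rate, nor the cost. In this section we therefore take all signals to have zero mean.

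We first pass to stable coordinates. Choose $K$ and $L$ so that $A_K=A+B_2K$ and $A_L=A-LC_2$ have spectral radius less than one. For an arbitrary input $u$, define an observer with $\hat x(0)=0$ and its $h$-step prediction:

$$
\begin{aligned}
\hat x(k+1)&=A\hat x(k)+B_2u(k)+Le(k), & e&=y-C_2\hat x,\\
\bar x(k)&=A^h\hat x(k-h)+\textstyle\sum_{i=1}^hA^{i-1}B_2u(k-i), & v&=u-K\bar x .
\end{aligned}
$$

The observer is a stable filter of $(u,y)$. Hence there are stable filters $X_i,Y_i$ with

$$
e=X_1u+Y_1y,\qquad v=X_2u+\lambda^hY_2y,\qquad X_1(0)=0,\quad X_2(0)=1. \tag{4}
$$

Put $\tilde x=x-\hat x$ and $B_L=B_1-LD_{21}$. Substitution gives

$$
\begin{aligned}
\tilde x(k+1)&=A_L\tilde x(k)+B_Lw(k), & e(k)&=C_2\tilde x(k)+D_{21}w(k),\\
\bar x(k+1)&=A_K\bar x(k)+B_2v(k)+A^hLe(k-h), & \hat x(k)&=\bar x(k)+\textstyle\sum_{i=1}^hA^{i-1}Le(k-i).
\end{aligned}\tag{5}
$$

Thus $e$ is a linear function of $(x(0),w)$ alone. Moreover, up to exponentially decaying terms in $x(0)$, every plant signal is a stable filter of $(w,v)$. We write

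$$
e=T_ew,\qquad u=T_uw+Mv,\qquad z=T_zw+Pv, \tag{6}
$$

where

$$
M=1+\lambda K(I-\lambda A_K)^{-1}B_2=\frac{\det(I-\lambda A)}{\det(I-\lambda A_K)} .
$$

Next we attach a stationary model to a given controller. By (4) and (5), all signals have bounded second moments. A diagonal argument gives a sequence of horizons $N$ along which the time averages over $k<N$ of the covariances of $(w,v)$ converge at every lag. Limits in $N$ are taken along this sequence from now on.

The limiting function is positive semidefinite, so it is the covariance function of a stationary pair $(\mathbf w,\mathbf v)$. Define $\mathbf u$ and $\mathbf z$ from this pair by (6). Stable filters have summable impulse responses, so the averaged covariances of $(w,v,u,z)$ converge to those of $(\mathbf w,\mathbf v,\mathbf u,\mathbf z)$. In particular, $\|\mathbf z\|^2\le\sigma_z^2$.

Regress $\mathbf v$ on the white process $\mathbf w$ to get $\mathbf v=F\mathbf w+\mathbf n$, with $\mathbf n$ orthogonal to every sample of $\mathbf w$. Since $v(k)$ is independent of future disturbances, $F=\sum_{i\ge0}F_i\lambda^i$ lies in $H_2$. Then

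$$
\mathbf u=(T_u+MF)\mathbf w+M\mathbf n,\qquad \mathbf z=(T_z+PF)\mathbf w+P\mathbf n. \tag{7}
$$

The first lemma says that the linear part can be approximated from delayed measurements.

**Lemma 1.** *For every controller, there are polynomials $Q_m$ such that $\|\lambda^hQ_mT_e-F\|_2\to0$.*

*Proof.* See Appendix A. ∎

The digital channel enters only through the following count. Given $\theta$, the concatenation of the first $N$ words is a prefix code. Also, $\theta$ is independent of $(x(0),w)$, and $u^{N-1}$ is a function of $(y_q^{N-1},\theta)$. Therefore

$$
\sum_{k<N}R(k)\ge H(y_q^{N-1}\mid\theta)\ge I(x(0),w^{N-1};y_q^{N-1},\theta)\ge I(x(0),w^{N-1};u^{N-1}). \tag{8}
$$

The second lemma turns this count into a statement about prediction errors.

**Lemma 2.** *For every scheme of finite rate, $\rho(\mathbf n)\le\rho(\mathbf u)\le\exp(\mathcal R)\,\rho(\mathbf n)$.*

*Proof.* See Appendix B. ∎

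The third lemma supplies the LTI loops.

**Lemma 3.** *Let $Q$ be a polynomial, let $p$ and $q$ be normalized polynomials without zeros in $|\lambda|\le1$, and let $\sigma_\eta^2>0$. Then there is a design with $J=1/p$ in which*

$$
v=\lambda^h(Qe+\eta/q),\qquad \lambda^hr=pu. \tag{9}
$$

*In particular, its steady state is given by (7) with $F=\lambda^hQT_e$ and $\mathbf n=\lambda^h\eta/q$.*

*Proof.* Set

$$
J=1/p,\qquad 1-\lambda B_r=q(X_2-\lambda^hQX_1)/p,\qquad B_y=q(QY_1-Y_2).
$$

The right side of the middle equation equals $1$ at $\lambda=0$, so $J$, $B_r$ and $B_y$ are stable filters. By (3), $(1-\lambda B_r)r=B_yy+\eta$. Multiplying by $\lambda^h/q$ and using (4) gives (9). Nonzero initial states of the filters and delays add only decaying terms to (9).

Now set $w$ and $\eta$ to zero. Then $e\to0$ by (5), and so $v\to0$ by (9). It follows from (5) that $x,u,y\to0$, and from (9) that $r\to0$. The stable filters thus have vanishing inputs, so their states tend to zero as well. ∎

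**Corollary 1.** *If $D>D_{\inf}(h)$, some design of Lemma 3 with $p=q=1$ has cost below $D$. In particular, $\varphi'(D)<\infty$.*

*Proof.* Take a controller with cost below $D$. By (7), $\|T_z+PF\|_2^2\le\|\mathbf z\|^2<D$. Use $Q=Q_m$ from Lemma 1 with $m$ large, and take $\sigma_\eta^2$ small. ∎

We can now prove the lower bounds of [1, Corollary 2 and Theorem 3] together.

**Theorem 1.** *Let Assumption 1 hold and let $D>D_{\inf}(h)$. Every scheme with $\sigma_z^2\le D$ satisfies*

$$
\mathcal R\ge\tfrac12\log(1+\varphi'(D))\qquad\text{and}\qquad\mathcal R\ge\vartheta_u'(D).
$$

*Proof.* We may assume $\mathcal R<\infty$. Suppose first that $\sigma_z^2<D$ and $\rho(\mathbf n)>0$. Then $\rho(\mathbf u)>0$ by Lemma 2. Let $p$ be a predictor of $\mathbf u$ of any fixed order, and let $q_m$ be the order-$m$ predictor of $\mathbf n$. By (F3), we may apply Lemma 3 with $Q_m$, $p$, $q_m$ and

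$$
\sigma_\eta=\|q_m\mathbf n\|\ge\rho(\mathbf n).
$$

The covariances of $\eta/q_m$ agree with those of $\mathbf n$ up to lag $m$, and they are bounded by $\|\mathbf n\|^2$ at all lags. Together with Lemma 1, (7) and (9), this shows that as $m\to\infty$ the cost of the design tends to $\|\mathbf z\|^2<D$, while $\sigma_r^2\to\|p\,\mathbf u\|^2$. Hence $1+\varphi'(D)\le\|p\,\mathbf u\|^2/\rho(\mathbf n)^2$. Letting the order of $p$ grow and applying Lemma 2, we obtain

$$
1+\varphi'(D)\le\rho(\mathbf u)^2/\rho(\mathbf n)^2\le\exp(2\mathcal R).
$$

In each of these designs, (F2) and (9) give $\frac1{4\pi}\int\log(S_u/\sigma_\eta^2)\,d\omega\le\log(\sigma_r/\sigma_\eta)$. Replacing $p$ by $1$ makes $J=1$ and leaves $u$ and $z$ unchanged. The same limits therefore give $\vartheta_u'(D)\le\mathcal R$.

A coin toss reduces the general case to this one. Implement the design of Corollary 1 by the quantizer of Lemma 4 below, whose proof does not use this section. The result is a scheme with cost below $D$ and finite rate $\mathcal R_0$. In that scheme $v=\lambda^h(Qe+\eta)$, where $\eta$ is white, has variance $\sigma_0^2>0$, and is independent of $(x(0),w)$.

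Include one independent coin toss in $\theta$. With probability $\epsilon\in(0,1)$ run this scheme forever, and otherwise run the given one. The mixture has cost below $D$ and rate at most $(1-\epsilon)\mathcal R+\epsilon\mathcal R_0$. For every normalized $q$, every polynomial row $\Phi$ and every $k\ge h$, it satisfies

$$
\mathbf E\big[(qv-\Phi w)(k)^2\big]\ge\epsilon\sigma_0^2,
$$

because in the first branch $\eta(k-h)$ appears with coefficient one and is independent of the other terms. Passing to the stationary model and letting $\Phi\to qF$ gives $\rho(\mathbf n)^2\ge\epsilon\sigma_0^2>0$. So the first case applies to the mixture, and letting $\epsilon\to0$ finishes the proof. ∎

**Remark 2.** Inequality (8) does not depend on when the words arrive. It therefore holds for each realization of a random delay that, jointly with $\theta$, is independent of $(x(0),w)$. Since $y^k$ is a function of $(x(0),w^k,u^{k-1})$, the chain rule then gives

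$$
\sum_{k<N}R(k)\ge\sum_{k<N}I(u(k);y^{l_k}\mid u^{k-1})\qquad\text{for any } l_k\le k.
$$

This is the inequality that [1, Theorem 1] averages over the delays. It is not needed for (1).

## V. Upper Bound Problem

Given a design, start its filters at rest and put $\Delta^2=12\sigma_\eta^2$. As side information, take an i.i.d. dither $d(k)$ that is uniform on $(-\Delta/2,\Delta/2)$. In (3), let $r(k)$ be the point of $\Delta\mathbb Z-d(k)$ nearest to $t(k)$, and put $\eta=r-t$. The encoder describes $r(k)$ with a prefix code that depends on $d(k)$. The decoder recovers it $h$ steps later and applies $J$. This is the linear ECDQ-based scheme of [1].

**Lemma 4.** *In this scheme, $\eta$ is i.i.d. with mean zero and variance $\sigma_\eta^2$, and is independent of $(x(0),w)$. The loop is SAWSS and has the cost of the design. For each $s>0$, the code can be chosen so that $R(k)$ converges and*

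$$
\mathcal R\le\tfrac12\log s+\tfrac12\log\tfrac{2\pi\mathrm e}{12}+\log2+\frac{\sigma_r^2/\sigma_\eta^2-s}{2s}-\gamma(s), \tag{10}
$$

*where $\gamma(s)>0$ depends on $s$ only.*

*Proof.* See Appendix C. ∎

The margin $\gamma(s)$ gives a strict bound even when the infimum $\varphi'(D)$ is not attained.

**Theorem 2.** *Let Assumption 1 hold and let $D>D_{\inf}(h)$. There is a linear ECDQ-based scheme with an invertible decoder that makes the loop SAWSS, achieves $\sigma_z^2\le D$, and has*

$$
\mathcal R<\tfrac12\log(1+\varphi'(D))+\tfrac12\log\tfrac{2\pi\mathrm e}{12}+\log2 .
$$

*Proof.* Put $s=1+\varphi'(D)$, which is finite by Corollary 1. Choose a design with cost at most $D$ and $\sigma_r^2/\sigma_\eta^2<s+2s\gamma(s)$. Lemma 4 then gives everything except invertibility, which we arrange beforehand as in [2].

If $J=\lambda^jJ_0$ with $J_0(0)\ne0$, replace $(B_y,J)$ by $(\lambda^jB_y,J_0)$. Moving this delay along the loop changes neither the nonzero closed-loop poles nor the steady-state variances. Afterwards $u^k$ determines $r^{k-h}$, and hence, with the dither, the words received. If $J=0$, replace $B$ by $0$. This preserves stability and cost, makes the SNR zero, and makes the words functions of the dither alone. ∎

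## VI. Conclusions

Theorems 1 and 2 prove (1) for every plant satisfying Assumption 1, every constant delay and every $D>D_{\inf}(h)$. The lower bound comes from one comparison of prediction errors and one explicit family of stable loops. It applies to all schemes with bounded second moments, whether or not they are asymptotically stationary. The argument relies on scalar prediction theory, and plants with several control inputs are not treated here.

## Appendix: Proofs

### A. Proof of Lemma 1

Since $y=e+C_2\hat x$, induction shows that $y^k$ is a function of $(e^k,\theta)$. By (4), $v(k)$ is then a function of $(e^{k-h},\theta)$. Let

$$
\hat v(k)=\sum_{j=h}^k a_{kj}\,e(k-j)
$$

be the linear regression of $v(k)$ on $e^{k-h}$. Put $F^{(k)}=\big(\sum_ja_{kj}\lambda^j\big)T_e$, which lies in the subspace $\mathcal V=\{\lambda^hQT_e: Q\text{ polynomial}\}$ of $H_2$. With $c_k=\sum_ja_{kj}C_2A_L^{k-j}$, the first line of (5) gives

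$$
\hat v(k)=c_kx(0)+\sum_{i=0}^kF_i^{(k)}w(k-i),\qquad F_i^{(k)}=c_kA_L^{i-k-1}B_L\quad(i>k).
$$

The quantity $\mathbf E\hat v(k)^2=c_k\Sigma_{x(0)}c_k^T+\sum_{i\le k}|F_i^{(k)}|^2$ is at most $\mathbf Ev(k)^2$, so it is bounded. Since $\Sigma_{x(0)}\succ0$, the rows $c_k$ are bounded. Hence $\|F^{(k)}\|_2$ is bounded.

Each $w(j)$ is a linear function of $e^{k-h}$ plus a zero-mean Gaussian remainder independent of $(e^{k-h},\theta)$. Both parts are orthogonal to $v(k)-\hat v(k)$. Consequently,

$$
F_i^{(k)}=\mathbf E[v(k)w(k-i)^T]\qquad(0\le i\le k).
$$

The averages $\frac1N\sum_{k<N}F^{(k)}\in\mathcal V$ are thus bounded in $H_2$ and converge coefficientwise to $F$. So they converge weakly to $F$. A closed subspace is weakly closed, and therefore $F\in\overline{\mathcal V}$. ∎

### B. Proof of Lemma 2

Let $\Lambda$ be the sum of $\log|\alpha|$ over the eigenvalues $\alpha$ of $A$ with $|\alpha|>1$, counted with multiplicity. Jensen's formula gives $\frac1{2\pi}\int_{-\pi}^{\pi}\log|M|\,d\omega=\Lambda$. By (7) and (F2),

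$$
\rho(\mathbf u)\ge\rho(M\mathbf n)=\exp(\Lambda)\,\rho(\mathbf n). \tag{11}
$$

This proves the first inequality. For the second, it suffices to show that $\rho(\mathbf u)\le\exp(\mathcal R-\Lambda)\,\rho(M\mathbf n)$.

Let $\xi$ be the modal component of $x$ belonging to these eigenvalues, and let $A_u$ be the corresponding block of $A$. By (2), $\xi(0)$ can be estimated from $(w^{N-1},u^{N-1})$ with error $A_u^{-N}\xi(N)$. Since $\xi(N)$ has bounded second moments and $\log|\det A_u|=\Lambda$, (F1) gives

$$
I(x(0);u^{N-1}\mid w^{N-1})=I(x(0);u^{N-1},w^{N-1})\ge N\Lambda-O(1).
$$

This is trivial if there are no such eigenvalues. By (8) and the chain rule,

$$
\limsup_N\tfrac1N I(w^{N-1};u^{N-1})\le\mathcal R-\Lambda. \tag{12}
$$

Fix $m\ge1$. Let $W_k$ and $U_k$ collect the samples of $w$ and $u$ at times $k,\dots,k+m-1$. Let $W$ and $U$ be such windows of $\mathbf w$ and $\mathbf u$, and let $\Gamma U$ be the linear regression of $W$ on $U$. Windows $W_k$ whose indices are congruent modulo $m$ are independent. Hence the sum of $I(W_k;U_k)$ over each residue class, with $k\le N-m$, is at most $I(w^{N-1};u^{N-1})$. With (F1), we get

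$$
m\,I(w^{N-1};u^{N-1})\ge\sum_{k=0}^{N-m}I(W_k;U_k)\ge-\frac12\sum_{k=0}^{N-m}\log\det\Sigma_{W_k-\Gamma U_k}.
$$

The average of the matrices on the right converges to $\Sigma_{W|U}$. Concavity of $\log\det$ and (12) therefore give

$$
\det\Sigma_{W|U}\ge\exp\big(-2m(\mathcal R-\Lambda)\big). \tag{13}
$$

Since $\Sigma_W=I$, expanding the determinant of the joint covariance of $(W,U)$ in its two orders gives

$$
\det\Sigma_U\,\det\Sigma_{W|U}=\det\Sigma_{U|W}. \tag{14}
$$

A covariance determinant is the product of the successive regression error variances. Hence $\det\Sigma_U\ge\rho(\mathbf u)^{2m}$ and $\det\Sigma_{U|W}\le\prod_{i<m}\delta_i^2$, where $\delta_i$ is the $L^2$ distance from $\mathbf u(0)$ to the span of $\mathbf u(-1),\dots,\mathbf u(-i)$ and $\mathbf w(0),\dots,\mathbf w(-i)$. By (13) and (14),

$$
\rho(\mathbf u)\le\exp(\mathcal R-\Lambda)\Big(\prod_{i<m}\delta_i\Big)^{1/m}.
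$$

In (7), the first term of $\mathbf u$ is causal in $\mathbf w$ and the second is orthogonal to $\mathbf w$. So $\delta_i$ decreases to $\rho(M\mathbf n)$. Let $m\to\infty$ and use the equality in (11). ∎

### C. Proof of Lemma 4

The variables $(x(0),w,d^{k-1})$ determine $t(k)$ and $\eta^{k-1}$. Given these variables, $\eta(k)$ is uniform on $(-\Delta/2,\Delta/2)$, which proves the claim about $\eta$. The signals in (2) and (3) therefore have the same first and second moments as in the design. By internal stability, their means decay, and their covariances at times $i,j$ differ from the stationary ones by $O(\kappa^{i+j})$ for some $\kappa<1$. So the loop is SAWSS and has the cost of the design.

Let $g$ be the density of $\mathcal N(0,s\sigma_\eta^2)$, and put

$$
Z(d)=\Delta\sum_{i\in\mathbb Z}g(i\Delta-d),\qquad\gamma(s)=-\mathbf E\log Z(d(k)).
$$

By scaling, $\gamma$ depends on $s$ only. The periodic function $Z$ has mean one. It is not constant, because its Fourier coefficients are values of a Gaussian characteristic function and so are nonzero. Strict concavity of the logarithm gives $\gamma(s)>0$.

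For each $d$, the numbers $\Delta g(r)/Z(d)$ form a probability distribution on $r\in\Delta\mathbb Z-d$. By Kraft's inequality, there is a prefix code that gives the point $r$ a word of $\lceil\log_2(Z(d)/(\Delta g(r)))\rceil$ bits. Using $\Delta^2=12\sigma_\eta^2$, we find

$$
R(k)\le\log2+\tfrac12\log\frac{2\pi s}{12}+\frac{\mathbf E\,r(k)^2}{2s\sigma_\eta^2}-\gamma(s).
$$

Since $\mathbf E\,r(k)^2\to\sigma_r^2$, this proves (10).

Finally, $Z(d)=Z(-r)$, so the word length is a function of $r$ alone, with at most quadratic growth. Averaging it over $\eta(k)$ gives a continuous function of $t(k)$ with the same growth. Apart from a decaying term, $t$ is the output of a stable filter with i.i.d. input. Thus $t(k)$ converges in distribution together with its second moment, and $R(k)$ converges. ∎
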